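# Capacity of a continuous associative memory with orthogonal patterns of bounded interface

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Hebbian network on a continuum of neurons can store any finite number of orthogonal two-valued memories, because the memories may be arbitrarily fragmented. We ask how many it can store on the unit cube of $\mathbb R^d$ if, in each memory, the interface between active and quiescent patches has size at most $k$. For fixed $d$ and $k\to\infty$, the largest number of exactly orthogonal memories is asymptotic to $(k/c_d)^d$. Here $c_d$ is the infimum of the interface densities of stationary $\pm1$-valued random fields whose spectral density is at most one. We do not obtain $c_d$ in closed form, but we prove that $0.409<c_1<0.427$ and $0.630<c_2<0.683$. On an interval, the least total number of sign changes of $p$ orthogonal memories is $(c_1+o(1))p^2$, whereas Walsh functions, Hadamard matrices and a count of parameters all give $p(p-1)/2$. The main tool concerns pairwise orthogonal words whose letters are prescribed rational vectors, used up to sign with prescribed rational frequencies. For such words Bessel's inequality is asymptotically the only restriction.

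**Keywords:** associative memory, continuous topology, storage capacity, orthogonal memories, sign changes, Hadamard matrices.

## 1 Introduction

The capacity of Hopfield's network [2] is measured against its number of neurons. The model studied in [1] replaces the neurons by a continuum, and this yardstick disappears: every finite orthogonal family of two-valued patterns can be stored. It is also observed in [1, Section 3] that the discontinuities of the synaptic kernel accumulate as memories are added. This suggests that the resource being consumed is the boundary between patches of activity and patches of quiescence. In this paper we determine how much boundary a given number of orthogonal memories requires.

On an interval the boundary is the set of sign changes, and four arguments point to the same total for $p$ memories.

- The first $p$ Walsh functions [3] have $0,1,\dots,p-1$ sign changes, hence $\binom p2$ in all.
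- Any two columns of a Hadamard matrix of order $p$ differ in $p/2$ rows, so its rows have $\binom p2$ sign changes.
- By the Hobby–Rice theorem [4], a pattern with at most $j$ sign changes can be made orthogonal to $j$ given ones.
- Orthogonality imposes $\binom p2$ equations, and each sign change supplies one unknown.

We prove that the true total is asymptotically between $81\%$ and $86\%$ of $\binom p2$. More generally, we identify the leading constant in every dimension as the value of a variational problem for stationary random fields.

The one-dimensional quantity is familiar elsewhere. In experimental design it is the number of level changes of a two-level design, minimized for regular fractions in [5] and for Plackett–Burman designs in [6]. In quantum control it counts the pulses needed to decouple qubits, and the recent row-optimized schedule of Brown and Lidar [7] uses $(\frac12+o(1))p^2$ of them. We know of no earlier construction with a leading constant below $\frac12$.

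The closest recent results concern equilateral sets. Chalmers and Ziegler [8] showed that these can have superlinear size in $\ell_1^n$, which also defeats a count of parameters. Equal distances are a weaker requirement than orthogonality, and in our problem the growth on an interval remains linear. Guo [9] found sharp asymptotics for equilateral subgroups of tori. The constant $\pi^2/4$ appearing there is the Bessel ratio, in the sense of Section 3, for square waves of one frequency. Our Theorem 3.1 attains that ratio for every finite rational distribution of letters.

Section 2 states the main theorem and proves that its amount of interface is necessary. Section 3 constructs orthogonal words with prescribed letters, and Section 4 turns them into memories. Section 5 estimates the constant. Section 6 returns to discrete models and gives an explicit example with sixty memories.

## 2 Definitions and first results

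### 2.1 Memories and their interfaces

Let $K=(0,1)^d$, and let $\xi^1,\dots,\xi^p:K\to\{\pm1\}$ be orthogonal in $L^2(K)$. The Hebbian network of [1] is

$$\partial_t v(x,t)=-v(x,t)+g\Big(\int_K T(x,y)v(y,t)\,dy\Big),\qquad T(x,y)=V_*^2\sum_{\mu=1}^p\xi^\mu(x)\xi^\mu(y),$$

where $g$ is an odd sigmoid and $V_*>0$ solves $g(V_*^3)=V_*$. The states $V_*\xi^\mu$ are stationary, and they are stable if $g'(V_*^3)V_*^2<1$ [1, Theorems 3.1 and 4.1]. Neither condition involves $p$, so our problem concerns only the patterns.

A *pattern* is a $\pm1$-valued function $\xi$ of locally bounded variation. Its *interface* in a set $A$ is $I(\xi;A)=\frac12|D\xi|(A)$, and we write $I(\xi)=I(\xi;K)$. This is the number of sign changes when $d=1$ and the length of the patch boundaries when $d=2$.

Let $P_d(k)$ be the largest number of pairwise orthogonal patterns on $K$, each with interface at most $k$. Let $L_d(p)$ be the infimum of $\sum_\mu I(\xi^\mu)$ over families of $p$ pairwise orthogonal patterns.

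### 2.2 A variational problem

Consider a random pattern $\xi$ on $\mathbb R^d$ whose law is invariant under translations. Its *interface density* is $\lambda(\xi)=\mathbb E\,I(\xi;[0,1)^d)$. We call $\xi$ *admissible* if

$$\mathbb E\Big(\int\xi\varphi\Big)^2\le\int\varphi^2\quad\text{for every compactly supported }\varphi\in L^2(\mathbb R^d).\tag{1}$$

Equivalently, its covariance has the form

$$R(y)=\int e^{2\pi i f\cdot y}S(f)\,df,\qquad 0\le S\le1,\qquad\int S=1.$$

Define
$$c_d=\inf\{\lambda(\xi):\xi\text{ admissible}\}.$$
Section 5 shows, independently of the rest, that $0<c_d<\infty$.

**Theorem 2.1:** For fixed $d\ge1$, as $k\to\infty$ and $p\to\infty$ respectively,
$$P_d(k)=(1+o(1))\,(k/c_d)^d,\qquad L_d(p)=(c_d+o(1))\,p^{1+1/d}.$$
Both asymptotics are attained by patterns of mean zero whose patches are rational polyhedra.

The theorem follows from the next lemma and Proposition 4.1.

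**Lemma 2.2:** For every $p$, we have $L_d(p)/p\ge c_d\,p^{1/d}-d/2$.

*Proof:* Take $p$ orthogonal patterns with total interface $L$, and dilate $K$ to a cube of side $\ell=p^{1/d}$. Each pattern now has squared norm $p$. Tile $\mathbb R^d$ with such cubes, using a uniformly random shift. In each cube independently, place a uniformly chosen pattern multiplied by a random sign.

The resulting field is stationary. Given the shift, the cubes $Q$ contribute independent terms of mean zero, so Bessel's inequality gives
$$\mathbb E\Big(\int\xi\varphi\Big)^2=\sum_Q\frac1p\sum_\mu\Big(\int_Q\xi^\mu\varphi\Big)^2\le\int\varphi^2 .$$
There are $d$ faces per cube, and on average half of each face belongs to the interface. Hence $c_d\le\lambda(\xi)=(L/p+d/2)/\ell$. ∎

The converse is harder. Condition (1) holds only on average, while the memories must satisfy $\binom p2$ exact equations.

## 3 Orthogonal words with prescribed letters

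Call a random vector $X$ *rational* if it takes finitely many values in $\mathbb Q^D$, each with rational probability. Put
$$m(X)=\mathbb E|X|^2,\qquad\beta(X)=\max_{|a|=1}\mathbb E(X,a)^2 .$$

A *word* of length $n$ is an element $u=(u_1,\dots,u_n)$ of the Euclidean space $(\mathbb R^D)^n$. It has *type* $X$ if, for every $x$, the proportion of its letters lying in $\{x,-x\}$ equals $\mathbb P(X\in\{x,-x\})$. An *$(n,p)$-system of type $X$* consists of $p$ pairwise orthogonal words of length $n$, each of type $X$. Define
$$\kappa(X)=m(X)\,\inf\frac np ,$$
where the infimum is over all such systems, and put $\kappa(0)=0$. Clearly $\kappa(tX)=t^2\kappa(X)$ for rational $t$.

**Theorem 3.1:** Every rational random vector satisfies $\kappa(X)=\beta(X)$. Thus, for $X\ne0$, the supremum of $p/n$ is the Bessel ratio $m(X)/\beta(X)$.

One inequality is immediate. The words of a system have squared norm $n\,m(X)$, so Bessel's inequality gives $\sum_\mu(u^\mu_s,a)^2\le n\,m(X)$ for each position $s$ and unit vector $a$. Summing over $s$ yields $p\,\beta(X)\le n\,m(X)$.

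For the other inequality we use the theorem of Seberry Wallis [10]: *for every positive integer $q$, a Hadamard matrix of order $2^tq$ exists for all sufficiently large $t$.* We write $H_N$ for a Hadamard matrix of order $N$.

For $f\in\mathbb R^N$, let $u\otimes f$ be the word of length $nN$ with letters $f_iu_s$. Tensoring with all rows of $H_N$ turns an $(n,p)$-system into an $(nN,pN)$-system of the same type.

### 3.1 A rule for sums

Combining orthogonal pieces by Hadamard matrices is a standard device in the theory of orthogonal designs [11]. In the next lemma we use all rearrangements of two systems, so that their letters can be combined according to any joint law.

**Lemma 3.2:** Let $(X,W)$ be rational, and let $\varepsilon$ be an independent uniform sign.

1. $\kappa(X+\varepsilon W)\le\kappa(X)+\kappa(W)$.
2. If every value of $X$ is orthogonal to every value of $W$, then $\kappa(X+\varepsilon W)\le\max\{\kappa(X),\kappa(W)\}$.

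*Proof:* We may assume that neither vector vanishes identically. Take an $(n,p)$-system $U$ of type $X$ and an $(n',p')$-system $U'$ of type $W$. Tensoring with Hadamard matrices does not change the ratios. We may therefore assume that $n=n'$ and that $n$ is a common denominator of the joint law of $(X,W)$.

*Labels.* Fix words $x,w$ of length $n$ such that $(x_s,w_s)$, with $s$ uniform, has the law of $(X,W)$. For each $u\in U$ choose a permutation $\tau_u$ of the positions such that $u=\tau_ux$ up to the signs of the letters. In the permuted system $\tau U$, give the word $\tau u$ the label $\tau\tau_u$.

A word with label $\rho$ equals $\rho x$ up to signs, and among the $n!$ systems $\tau U$ every label occurs exactly $p$ times. Label the words of the systems $\tau U'$ in the same way, using $w$.

*Bundles.* Choose integers $a,b$ with $a/b=m(X)/m(W)$ such that $a$, $b$ and $a+b$ are Hadamard orders. Put
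$$r=2^tp'a,\qquad r'=2^tpb,\qquad N=(r+r')\,n!,$$
with $t$ so large that $N$ is a Hadamard order. Take $r$ copies of each $\tau U$ and $r'$ copies of each $\tau U'$. Assign distinct rows of $H_N$ to these $N$ copies.

For each word $u$ in a copy of the first kind with row $h$, and each row $y$ of $H_b$, form the bundle
$$\{u\otimes h\otimes e_i\otimes y:\ 1\le i\le a\}.$$
For each word $u'$ in a copy of the second kind with row $h'$, and each row $z$ of $H_a$, form the bundle
$$\{u'\otimes h'\otimes z\otimes e_j:\ 1\le j\le b\}.$$
Here $e_i\in\mathbb R^a$ and $e_j\in\mathbb R^b$ are standard basis vectors.

All the words in all the bundles have length $nNab$ and are pairwise orthogonal. They have a common squared norm, since $nNb\,m(X)=nNa\,m(W)$.

*Mixing.* Each label belongs to $rpb$ bundles of the first kind and to $r'p'a=rpb$ bundles of the second kind. Pair off bundles of different kinds having the same label. Replace the $a+b$ words of each pair by their combinations with the rows of $H_{a+b}$. Because the norms are equal, all the new words are pairwise orthogonal.

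A new word has the form $u\otimes f+u'\otimes f'$, where $u,u'$ have the same label and $f,f'$ are sign vectors. Since $h\perp h'$, the vectors $f$ and $f'$ agree in exactly half of their entries. The new word therefore has type $X+\varepsilon W$.

There are $(a+b)\,n!\,rpb$ new words, and $m(X+\varepsilon W)=m(X)(a+b)/a$. Hence
$$\kappa(X+\varepsilon W)\le m(X)\frac np\cdot\frac{N}{r\,n!}.\tag{2}$$
As $m(X)\,r'/(pr)=m(W)/p'$, the right side equals $m(X)\,n/p+m(W)\,n/p'$. This proves part 1.

In part 2, words of different kinds are automatically orthogonal. Rows need only be distinct among copies of the same kind, so we take $N=\max(r,r')\,n!$. Now $f$ and $f'$ need not be orthogonal. To restore the type, write a new word as $A+B$, with $A=u\otimes f$ and $B=u'\otimes f'$, and replace it by the two concatenations
$$(A+B,\ A-B),\qquad(A+B,\ -(A-B)).$$
The map $A+B\mapsto A-B$ is the restriction of one fixed isometry. These words are therefore pairwise orthogonal, and they have the required type. Their number and their length have both doubled, so (2) gives part 2. ∎

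**Lemma 3.3:** The following hold for rational random vectors.

(a) If the law of $X$ is a mixture of the laws of $X_i$ with rational weights $\theta_i$, then $\kappa(X)\le\sum_i\theta_i\kappa(X_i)$. In particular $\kappa(X)\le m(X)$.

(b) If $\mathbb E[Z\mid Y]=Y$ and all conditional probabilities of $Z$ given $Y$ are dyadic rationals, then $\kappa(Z)\le\kappa(Y)+m(Z)-m(Y)$.

(c) If $Y=\sum_jY_jq_j$, with orthogonal rational vectors $q_j$ and independent symmetric rational scalars $Y_j$, then $\kappa(Y)\le\max_j m(Y_jq_j)$.

(d) If $X$ is symmetric and $X_1,X_2,\dots$ are independent copies of it, then $\kappa(X)\le\kappa(Z_k)$, where $Z_k=2^{-k}(X_1+\dots+X_{4^k})$.

*Proof:* (a) By repeating laws, we may assume that there are $q$ of them, each of weight $1/q$. Write $X=\sum_iX_i1_{\{J=i\}}$, with $J$ an independent uniform index.

Placing a system of type $X_i$ in each of $q$ disjoint blocks, with zeros elsewhere, shows that $\kappa(X_i1_{\{J=i\}})\le\kappa(X_i)/q$. At most one summand is nonzero, so inserting random signs does not change the type of the sum. Now apply Lemma 3.2(1). A constant vector has $\kappa\le m$, by taking $n=p=1$, and every law is a mixture of constants.

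(b) Realize $Z$ as a function of $Y$ and finitely many independent uniform signs $\varepsilon_j$. Revealing the signs in order gives a martingale $M_j=M_{j-1}+\varepsilon_jW_j$ from $Y$ to $Z$, with $\varepsilon_j$ independent of $(M_{j-1},W_j)$. By Lemma 3.2(1) and (a),
$$\kappa(M_j)-\kappa(M_{j-1})\le m(W_j)=m(M_j)-m(M_{j-1}).$$
Sum over $j$.

(c) Apply Lemma 3.2(2) repeatedly, and then (a).

(d) The vectors $A=(X_1+X_2)/2$ and $B=(X_1-X_2)/2$ have the same law, and $A+\varepsilon B$ has the law of $X$. Thus $\kappa(X)\le2\kappa(A)=\frac12\kappa(X_1+X_2)$. Iterate $2k$ times. ∎

### 3.2 Passing through a Gaussian

Part (d) replaces $X$ by a nearly Gaussian vector. A Gaussian has independent coordinates in an eigenbasis, which is the situation of (c). We use (a) and (b) to absorb the error of approximation, so that orthogonality remains exact.

*Proof of Theorem 3.1:* It remains to show that $\kappa(X)\le\beta(X)$. Multiplying by a random sign, we may assume that $X$ is symmetric, and we may assume $X\neq0$. Let $V$ be the real span of its values. Let $\Gamma\subset V$ consist of their linear combinations with dyadic coefficients. Let $G$ be the centered Gaussian on $V$ with the covariance of $X$, and fix a small rational $\eta>0$.

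*Step 1: a finite approximation of $G$.* Divide each axis of an orthonormal eigenbasis of the covariance into finitely many intervals, symmetrically about zero. This partitions $V$ into product cells $Q_\alpha$. Put $\bar y_\alpha=\mathbb E[G\mid G\in Q_\alpha]$, and let $\bar G=\bar y_\alpha$ when $G\in Q_\alpha$.

Choose the partition so that $\mathbb E|\bar G|^2>m(X)-\eta$. The coordinates of $\bar G$ are independent and symmetric, with variances at most $\beta(X)$.

Apply the Gram–Schmidt process, without normalization, to rational vectors of $V$ close to the eigenbasis, and clear denominators. This gives orthogonal vectors $q_j\in\Gamma$ whose directions are arbitrarily close to the axes. Approximate the coordinate values of $(1-\eta)\bar G$ by dyadic multiples of the $q_j$, and their probabilities by rationals, preserving symmetry and independence.

We obtain a vector $Y$ of the form (c). Its values $y_\alpha\in\Gamma$ and their probabilities $\theta_\alpha$ are as close as we wish to $(1-\eta)\bar y_\alpha$ and $\mathbb P(G\in Q_\alpha)$. For a sufficiently close choice,
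$$\kappa(Y)\le\beta(X),\qquad m(Y)\ge(1-\eta)^2(m(X)-\eta).\tag{3}$$

*Step 2: a martingale coupling.* Let $\nu$ be the law of $Z=Z_k$, and put $\psi(z)=z/(1+|z|)$. The central limit theorem and the boundedness of the second moments give, as $k\to\infty$,
$$\nu(Q_\alpha)\to\mathbb P(G\in Q_\alpha),\qquad\mathbb E[Z\mid Z\in Q_\alpha]\to\bar y_\alpha,\qquad A_k:=\mathbb E[Z\psi(Z)^{\mathsf T}]\to\mathbb E[G\psi(G)^{\mathsf T}].$$
The last limit is positive definite on $V$. Define
$$t_\alpha=\eta^{-1}A_k^{-1}\big(y_\alpha-(1-\eta)\,\mathbb E[Z\mid Z\in Q_\alpha]\big).$$
If $Y$ was chosen close enough and $k$ is large, then $|t_\alpha|<1$ and $(1-\eta)\theta_\alpha<\nu(Q_\alpha)$ for every $\alpha$. On the support of $\nu$, set
$$w_\alpha(z)=\nu(z)\left[(1-\eta)\frac{1_{Q_\alpha}(z)}{\nu(Q_\alpha)}+\eta\big(1+(t_\alpha,\psi(z))\big)\right].$$
The symmetry of $\nu$ and the choice of $t_\alpha$ give
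$$\sum_zw_\alpha(z)=1,\qquad\sum_zw_\alpha(z)\,z=y_\alpha.\tag{4}$$
The two bounds just arranged give
$$w_\alpha(z)>0,\qquad\sum_\alpha\theta_\alpha w_\alpha(z)<(1+2\eta)\,\nu(z).\tag{5}$$

The support of $\nu$ contains $0$, and it contains $2^kx$ for every value $x$ of $X$. Since $y_\alpha\in\Gamma$, the linear system (4) has a solution in dyadic rationals of arbitrary sign. The corresponding homogeneous system has an integer basis of solutions, so dyadic solutions are dense among the real ones. The inequalities (5) are strict, and we may therefore take all $w_\alpha(z)$ dyadic.

*Step 3: conclusion.* Let $Z'$ have law $w_\alpha$ given $Y=y_\alpha$, and put $\theta=1/(1+2\eta)$. By (5), the law of $Z$ is a mixture of the law of $Z'$, with weight $\theta$, and the law of some rational $Z''$. Parts (d), (a) and (b) of Lemma 3.3 give
$$\kappa(X)\le\kappa(Z)\le\theta\big(\kappa(Y)+m(Z')-m(Y)\big)+(1-\theta)\,m(Z'').$$
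Since $\theta\,m(Z')+(1-\theta)\,m(Z'')=m(Z)=m(X)$, this reads
$$\kappa(X)\le m(X)-\theta\,m(Y)+\theta\,\kappa(Y).$$
Insert (3) and let $\eta\to0$. ∎

## 4 From random fields to memories

**Proposition 4.1:** For fixed $d$ and $p\to\infty$, there are $p$ pairwise orthogonal patterns on $K$, each with mean zero, rational polyhedral patches and interface at most $(c_d+o(1))p^{1/d}$.

*Proof:* Fix an admissible field $\xi$ of finite interface density $\lambda$, a positive integer $\ell$, and $\epsilon>0$. Put $Q=(0,\ell)^d$.

*A finite alphabet.* A bounded set of finite perimeter can be approximated by bounded polyhedral sets, in measure and with convergence of the perimeters [12, Chapter 13]. Moving the vertices of a triangulation makes these polyhedra rational.

Apply this to $\{\xi=1\}\cap Q$. For any $\delta>0$ we get a rational polyhedral pattern $\phi$ on $Q$ with
$$\|\phi-\xi\|_{L^2(Q)}\le\delta,\qquad I(\phi;Q)\le I(\xi;Q)+2d\ell^{d-1}+1.$$
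There are countably many candidates, so choosing the first suitable one makes $\phi$ measurable. Replace all but finitely many of its values by the constant pattern, and approximate the probabilities by rationals. If $\delta$ and these changes are small enough, (1) gives
$$\mathbb E\Big(\int_Q\phi\varphi\Big)^2\le(1+\epsilon)\int_Q\varphi^2,\qquad\mathbb E\,I(\phi;Q)\le\lambda\ell^d+2d\ell^{d-1}+2.\tag{6}$$

The finitely many values of $\phi$ generate a partition of $Q$ into sets of rational volume. Refine it into $D$ sets of equal volume. This identifies $\phi$ with a rational vector $X\in\{\pm1\}^D$ satisfying
$$m(X)=D,\qquad\beta(X)\le(1+\epsilon)D/\ell^d.$$
By Theorem 3.1 there is an $(n,p_0)$-system of type $X$ with $p_0/n\ge\ell^d/(1+2\epsilon)$.

*Placing the letters.* The numbers $2^i12^j$ are Hadamard orders. Consecutive ones have ratio tending to one, because $\log12/\log2$ is irrational. For every large $M$ we can therefore choose Hadamard orders $h_1,\dots,h_d$ such that $nh_1,h_2,\dots,h_d$ all lie in $[M,(1+o(1))M]$.

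Put $h=h_1\cdots h_d$. Normalize $H_h$ so that its first row is constant, and tensor the system with the other $h-1$ rows. We obtain at least
$$(1-o(1))\frac{(M\ell)^d}{1+2\epsilon}\tag{7}$$
orthogonal words of length $nh$ and type $X$. The letters of each word sum to zero.

Divide $K$ into an $nh_1\times h_2\times\dots\times h_d$ grid of congruent boxes, one for each position. Transplant each letter from $Q$ to its box by translation and scaling of the axes. The words become pairwise orthogonal patterns of mean zero.

Each transplanting map has Lipschitz constant at most $1/(M\ell)$. In every word, the average interface of the letters is exactly $\mathbb E\,I(\phi;Q)$. Using (6) and counting all faces of the boxes, we find that each pattern has interface at most
$$nh\,\frac{\lambda\ell^d+4d\ell^{d-1}+2}{(M\ell)^{d-1}}\le(1+o(1))\,M\ell\Big(\lambda+\frac{4d+2}{\ell}\Big).$$

By (7), we obtain $p$ patterns with $M\ell=(1+o(1))((1+2\epsilon)p)^{1/d}$. Finally, $\epsilon$, $1/\ell$ and $\lambda-c_d$ can be made arbitrarily small. ∎

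Lemma 2.2 and Proposition 4.1 together prove Theorem 2.1.

## 5 Size of the constant

Write $\omega_d$ for the volume of the unit ball of $\mathbb R^d$.

**Theorem 5.1:** For every $d$,
$$0<c_d\le\frac{2d}{d+1}\left(\frac{8(1-2^{-d-2})\zeta(d+2)}{\pi^2\omega_d}\right)^{1/d}.$$
In dimensions one and two,
$$0.4094<c_1\le\frac{7\zeta(3)}{2\pi^2}<0.4263,\qquad0.630<\frac{\pi(1+e^{-2})}{4\sqrt2}\le c_2\le\frac43\sqrt{\frac\pi{12}}<0.683 .$$

*Proof of the upper bounds:* Take the random stripes
$$\xi(x)=\operatorname{sgn}\cos(2\pi U\cdot x+\Theta),$$
where $U$ is uniform in the ball of radius $F$ and $\Theta$ is an independent uniform phase. The interface density is $2\,\mathbb E|U|=2Fd/(d+1)$.

Given $U$, the spectral measure has mass $4/(\pi j)^2$ at $jU$ for each odd integer $j$. After averaging over $U$, its density is at most
$$\sum_{j\in\mathbb Z\text{ odd}}\frac4{\pi^2j^2}\cdot\frac1{\omega_d|j|^dF^d}=\frac{8(1-2^{-d-2})\zeta(d+2)}{\pi^2\omega_dF^d}.$$
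Choose $F$ so that this equals one.

*Proof of the lower bounds:* We use the constraint $S\le1$ as in the Berezin–Li–Yau argument for eigenvalue sums [13]. We combine it with a classical restriction on the covariance of a two-valued process (compare [14]). The translation estimate for functions of bounded variation, applied on large cubes and divided by their volume, gives
$$1-R(y)=\mathbb E\int_{[0,1)^d}|\xi(x+y)-\xi(x)|\,dx\le\mathbb E\,|y\cdot D\xi|\big([0,1)^d\big).\tag{8}$$

Average (8) over $y$ with the Gaussian density $s^{-d/2}e^{-\pi|y|^2/s}$. Under this density $|y\cdot e|$ has mean $\sqrt s/\pi$ for every unit vector $e$. If $B$ is the centered ball of volume one, then $0\le S\le1$ and $\int S=1$ imply
$$1-\frac{2\lambda\sqrt s}\pi\le\int e^{-\pi s|f|^2}S(f)\,df\le\int_Be^{-\pi s|f|^2}\,df<1.$$
This proves $c_d>0$. For $d=2$ the last integral is $(1-e^{-s})/s$, and $s=2$ gives the stated bound.

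For $d=1$, inequality (8) reads $1-R(y)\le2\lambda|y|$. Take $a,F>0$ with $\pi aF=\sqrt3$, and put
$$\Phi(f)=\Big(\frac{\sin\pi af}{\pi af}\Big)^2\Big(1-\frac{f^2}{F^2}\Big)=\frac1a\int_{-a}^a\Big(1-\frac{|y|}a\Big)\cos(2\pi fy)\,dy-\frac{1-\cos2\pi af}6 .$$
The second expression gives
$$\int\Phi S\ge1-\frac{2\lambda a}3-\frac{\lambda a}3=1-\lambda a.$$
The first shows that $\Phi\ge0$ on $[-F,F]$ and $\Phi\le0$ elsewhere. Hence
$$\int\Phi S\le FJ,\qquad J=\int_{-1}^1\frac{\sin^2(\sqrt3u)}{3u^2}(1-u^2)\,du.$$
Choosing $F=1/(2J)$ yields $\lambda\ge\pi/(4\sqrt3J)$. For $|u|\le1$ the alternating Taylor series gives
$$\frac{\sin^2(\sqrt3u)}{3u^2}\le1-u^2+\frac25u^4-\frac3{35}u^6+\frac2{175}u^8 .$$
Therefore
$$J\le4\Big(\frac13-\frac1{15}+\frac2{175}-\frac1{735}+\frac2{17325}\Big)<1.1075,$$
and $c_1>0.4094$. ∎

**Corollary 5.2:** For all sufficiently large $k$,
$$2.34\,k<P_1(k)<2.45\,k,\qquad2.14\,k^2<P_2(k)<2.52\,k^2.$$

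## 6 Comparison with discrete models

### 6.1 Saturated networks and orthogonal arrays

A discrete network with $p$ neurons and $p$ orthogonal memories is described by a Hadamard matrix. To place it in $K$, divide $K$ into $p$ cells of equal volume. Each boundary between two cells then belongs to the interface of exactly half of the memories.

For $d=1$ the mean interface is at least $(p-1)/2$, so such a network holds at most $2k+1$ memories with at most $k$ sign changes each. For $d=2$, the isoperimetric inequality shows that the mean interface is at least $\frac12\sqrt{\pi p}-1$, so it holds at most $(4/\pi+o(1))k^2$ memories. Corollary 5.2 exceeds both bounds.

For $d=1$, the patterns of Proposition 4.1 have rational breakpoints and mean zero. On a fine enough uniform grid they form a two-level orthogonal array of strength two. Conversely, every such array gives orthogonal patterns. This proves the following.

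**Corollary 6.1:** Among two-level orthogonal arrays of strength two with $p$ factors, with the number and order of the runs unrestricted, the minimum total number of level changes is $(c_1+o(1))p^2$.

The same asymptotic counts the ideal single-qubit $X$ pulses needed to cancel, to first order, arbitrary $Z$ and $ZZ$ terms on $p$ fully coupled qubits, when only such pulses are used. Indeed, cancellation means that the switching functions have mean zero and are pairwise orthogonal. Restoring the initial signs costs at most $p$ further pulses.

### 6.2 An explicit example

The systems of Section 3 are extremely large. The count $\binom p2$ nevertheless fails at a modest size.

**Proposition 6.2:** $L_1(60)\le1722<1770=\binom{60}2$.

*Proof:* Divide a block into six cells of widths $3,3,2,2,3,3$. The following five functions on it are pairwise orthogonal:
$$A_1=(+,+,0,0,+,+),\qquad A_2=(+,+,0,0,-,-),\qquad A_3=(+,-,0,0,-,+),$$
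$$B=(0,0,+,+,0,0),\qquad C=(+,-,-,+,+,-).$$
They satisfy $\|A_i\|^2=12$ and $\|B\|^2=4$. Concatenate twelve blocks, indexed by $(j,s)\in\{1,2,3\}\times\{1,\dots,4\}$. Index the rows and columns of $H_{12}$ by the same set.

Twelve patterns are obtained by tensoring $C$ with the rows of $H_{12}$. The other forty-eight are indexed by $a,e\in\{1,\dots,4\}$ and $i\in\{1,2,3\}$. On block $(j,s)$ they equal
$$H_4(a,j)\,H_4(e,s)\,A_i+H_4(a,4)\,H_{12}\big((i,e),(j,s)\big)\,B.$$
These are orthogonal to the first twelve on every block. Their mutual inner products are
$$48\,\delta_{ii'}\delta_{ee'}\sum_{j=1}^4H_4(a,j)H_4(a',j),$$
so all sixty patterns are pairwise orthogonal.

By the orthogonality of Hadamard columns, exactly half of the sixty patterns change sign at each junction of blocks. Likewise, half of the forty-eight change sign at each end of the support of $B$. The count is:

| Location | Sign changes |
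|---|---|
| Junctions of blocks | $11\cdot30=330$ |
| Ends of the support of $B$ | $12\cdot2\cdot24=576$ |
| Inside copies of $C$ | $12\cdot12\cdot3=432$ |
| Inside copies of $A_3$ | $16\cdot12\cdot2=384$ |

The total is $1722$. ∎

## 7 Conclusions

Bounding the interface gives the continuous Hebbian network a finite capacity for exactly orthogonal memories on a cube. We proved the following.

- **Capacity.** In fixed dimension it is asymptotic to $(k/c_d)^d$, where $c_d$ is defined by a variational problem for stationary fields.
- **Realization.** For any finite rational distribution of letters, taken up to sign, exact orthogonality asymptotically costs nothing beyond Bessel's inequality.
- **Discrete models.** On an interval, optimal families asymptotically use at least $14\%$ fewer sign changes than the Walsh and Hadamard systems. They have fewer switching points than orthogonality equations.

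We have not found a closed form for $c_d$ or a useful rate of convergence. Our results count stable orthogonal memories and make no claim about the size of their basins of attraction.
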